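# Sharp error bounds for the quantum identification of cause-effect relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic task in causal inference is to find which output of an unknown process is the effect of its input. Chiribella and Ebler proved that, for $d$-dimensional variables related by an unknown unitary gate, the optimal error after $N$ queries decays at rate $2\log d$. Their upper and lower bounds differ by a factor of order $N^{(d^2-1)/2}$. Here we show that neither bound is tight: the minimum error is of order $N^{d(d-1)/2}d^{-2N}$, even when the queries have no definite order. We find the exact leading constant for quantum circuits, with an adaptive strategy that beats every parallel strategy by an unbounded factor. For qubits and odd $N$, indefinite order lowers the constant further. We also find the optimal rate when the gate is corrupted by unknown noise of a given strength.

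## Introduction

Deciding between causal hypotheses takes repeated experiments, and the quality of a test is measured by how fast its error falls with their number. For quantum variables, the answer depends on how the experiments are combined. They may be run in parallel, in an adaptive sequence, or in an indefinite order.

Chiribella and Ebler [1] studied this question for a process that sends its input, through an unknown unitary gate, to one of two outputs and leaves the other maximally mixed. They found the best parallel strategy, whose error is of order $N^{(d^2-1)/2}d^{-2N}$. They also proved that every strategy has error at least $d^{-2N}/4$. These bounds fix the decay rate at $2\log d$, twice the classical value. Later work reviewed the result [2] and developed a circuit implementation [3]. To our knowledge, neither bound has been improved.

The remaining gap leaves open whether adaptivity or indefinite order is useful for this task. Both help in discriminating some pairs of channels [4]. On the other hand, parallel strategies are optimal for discriminating a group of unitaries [5] and for comparing unknown unitaries [6]. A second open problem, raised in [1,2], is the optimal rate in the presence of noise.

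Here we determine the order of the error for all strategies, and its leading constant for circuits. The optimal circuit is adaptive, and its error is smaller than the parallel optimum by a factor of order $N^{(d-1)/2}$. We then construct a process with indefinite order that outperforms all circuits on qubits. Finally, we extend the optimal rate to unknown noise.

## Results

*Hypotheses and strategies.* The process has one input $A$ and $k$ outputs, all of dimension $d\ge2$. Under hypothesis $x$, output $x$ carries $U\rho U^\dagger$, where $\rho$ is the input state and $U$ is an unknown unitary, the same in every query. The other outputs, which we call *idle*, are maximally mixed and uncorrelated. Unless stated otherwise, $k=2$ and the outputs are $B$ and $C$.

A strategy with $N$ queries is a *tester*: a set of positive operators $T_x$ such that outcome $x$ has probability $\operatorname{Tr}[T_xJ^{\otimes N}]$ on a process with Choi operator $J$. Let $A_t$ and $O_t$ denote the input and the joint output of query $t$. We consider four classes, defined by conditions on the *normalisation* $W=\sum_xT_x$.

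- **Parallel** (par): $W=\rho_{A_1\cdots A_N}\otimes I$ for a state $\rho$.
- **Sequential** (seq): $W=W_N\otimes I_{O_N}$, with $\operatorname{Tr}_{A_t}W_t=W_{t-1}\otimes I_{O_{t-1}}$ and $\operatorname{Tr}W_1=1$. These are exactly the testers realised by quantum circuits [7].
- **Indefinite** (ind): $\operatorname{Tr}[W(J^{(1)}\otimes\cdots\otimes J^{(N)})]=1$ for all Choi operators of channels [8]. This is the class used in [1], because no-signalling channels are affine combinations of product channels [9].
- **With a last query** (last): indefinite testers with $W=\sum_tW^{(t)}\otimes I_{O_t}$ and $W^{(t)}\ge0$. This class contains all circuits with classical or quantum control of the order, including the quantum switch [10].

The classes satisfy $\mathrm{par}\subseteq\mathrm{seq}\subseteq\mathrm{last}\subseteq\mathrm{ind}$. We write $p_N^{\rm par},\dots,p_N^{\rm ind}$ for their minimum error probabilities, in the worst case over $x$ and $U$. Limits are taken as $N\to\infty$ with $d$ and $k$ fixed, and logarithms are in base 2.

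*The minimum error probability.* Define
$$
D=\frac{d(d-1)}2,\qquad \beta_d=\prod_{j=1}^{d-1}j!,\qquad \kappa_d=\frac{d\cdot d!}{4\,d^{D}\beta_d}.
$$
For example, $\kappa_2=1/2$ and $\kappa_3=1/12$.

**Theorem 1.** For every $d\ge 2$,
$$
p_N^{\rm seq}\sim p_N^{\rm last}\sim\kappa_d\,\frac{N^{D}}{d^{2N}},\qquad\quad \frac{p_N^{\rm seq}}{p_N^{\rm par}}=O\big(N^{-(d-1)/2}\big).
$$
Moreover, for every $N$,
$$
p_N^{\rm ind}\ge\frac{\kappa_d}{d}\,\frac{(N+1)\cdots(N+D)}{d^{2N}} .
$$

The proof is in the Methods section. Theorem 1 lowers the achievable error of [1] by a factor of order $N^{(d-1)/2}$ and raises its lower bound by a factor of order $N^D$.

*The role of adaptivity.* The idea behind the strategy is as follows. Ignorance of $U$ destroys the coherence between input sectors with different Young diagrams. The hypotheses can be confused only when the idle outputs fall in the same sector as the inputs. In that case, the error decreases with the amplitude placed in that sector.

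A parallel strategy must choose its sectors in advance. An adaptive one can watch the diagram of the idle outputs grow and coherently steer the inputs towards it. In this way it exploits all the typical diagrams, whose number is of order $N^{(d-1)/2}$. Only the last box has to be guessed, which costs a factor $d$.

*An advantage of indefinite order.* A process without a last query can avoid part of this cost.

**Theorem 2.** For $d=2$ and odd $N$,
$$
\frac{N+1}{4}\,4^{-N}\le p_N^{\rm ind}\le\Big(\frac38+o(1)\Big)N\,4^{-N},
$$
whereas $p_N^{\rm seq}\sim p_N^{\rm last}\sim\frac12N4^{-N}$.

Thus the hierarchy of parallel, sequential and indefinite strategies remains strict at leading order. The proof is in Appendix A.

*More than two candidates.* The order of the error does not depend on the number of outputs (Appendix B).

**Theorem 3.** For every fixed $k\ge2$, both $p_N^{\rm seq}$ and $p_N^{\rm ind}$ are $\Theta(N^Dd^{-2N})$, and $p_N^{\rm seq}/p_N^{\rm par}=O(N^{-(d-1)/2})$.

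*Unknown noise.* Now replace the unitary gate by an unknown channel $\mathcal N$ from a given family $\mathsf F$. Let $\Sigma_{\mathcal N}$ be its normalised Choi state, and define
$$
H(\mathsf F)=\sup_{\mathcal N\in\mathsf F}2\log\operatorname{Tr}\sqrt{\Sigma_{\mathcal N}} .
$$
We say that $\mathcal N$ is *of Pauli type* if, up to unitaries before and after, it is a mixture of generalised Pauli gates.

**Theorem 4.** For every $\mathsf F$ and $k$, a parallel strategy has worst-case error at most $\mathrm{poly}(N)\,2^{NH(\mathsf F)}d^{-2N}$. If a channel of Pauli type in $\mathsf F$ attains $H(\mathsf F)$, then in all four classes
$$
\lim_{N\to\infty}-\frac{\log p_N}{N}=2\log d-H(\mathsf F).
$$
In particular, let $\mathsf F$ consist of all channels with entanglement fidelity at least $1-\epsilon$ with some unitary, where $0\le\epsilon\le1-d^{-2}$. Then the optimal rate is
$$
R(\epsilon)=2\log d-2\log\Big(\sqrt{1-\epsilon}+\sqrt{(d^2-1)\epsilon}\Big).
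$$

The proof is in Appendix C. The case $\epsilon=0$ is the main rate theorem of [1]. That work also evaluated one strategy under depolarising noise, assuming either a known gate or heralded noise. Theorem 4 needs neither assumption.

## Discussion

Not knowing the cause-effect dependence leaves the decay rate unchanged, but it multiplies the error by a factor of order $N^{d(d-1)/2}$. The additional factor $N^{(d-1)/2}$ in the parallel optimum comes from fixing the probes in advance.

Three questions remain open. The leading constant for indefinite strategies is determined here only within a factor $d$, or $3/2$ for qubits and odd $N$. For $k>2$ we have the order of the error but not its constant. For noise families whose worst member is not of Pauli type, Theorem 4 gives an achievable rate that need not be optimal.

## Methods

*Reduction to averaged processes.* Let $\mathbf A,\mathbf B,\mathbf C$ denote the $N$ copies of $A,B,C$. Put $|U\rangle\!\rangle=\sum_i|i\rangle\otimes U|i\rangle$ and $\Omega=\int dU\,|U\rangle\!\rangle\langle\!\langle U|^{\otimes N}$. The Haar-averaged Choi operators are
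$$
J_1=\Omega_{\mathbf{AB}}\otimes I_{\mathbf C}/d^N,\qquad J_2=\Omega_{\mathbf{AC}}\otimes I_{\mathbf B}/d^N .
$$
The average error is $p=(e_1+e_2)/2$, where $e_1=\operatorname{Tr}[T_2J_1]$ and $e_2=\operatorname{Tr}[T_1J_2]$.

The worst-case error is at least $p$. It becomes equal to $p$ if one applies a common Haar-random unitary to the inputs and relabels the outputs at random. This preserves each class, so it suffices to study $p$. The same reduction applies for every $k$.

*Young diagrams and paths.* We use standard facts about Schur–Weyl duality [11]; see [12] for their use with symmetric quantum circuits. Write
$$
(\mathbb C^d)^{\otimes N}=\bigoplus_\lambda\mathcal R_\lambda\otimes\mathcal M_\lambda ,
$$
where $\lambda$ runs over Young diagrams with $N$ boxes and at most $d$ rows. The spaces $\mathcal R_\lambda$ and $\mathcal M_\lambda$ carry irreducible representations of $\mathsf U(d)$ and $S_N$, of dimensions $d_\lambda$ and $m_\lambda$. We take the change of basis to be real, and let $\Pi_\lambda$ project on the $\lambda$-th summand. The notation $\alpha\nearrow\lambda$ means that $\lambda$ is $\alpha$ with one box added.

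A *path* is a sequence $s=(s_1\nearrow\cdots\nearrow s_N)$ starting from one box. The paths ending at $\lambda$ label an orthonormal basis of $\mathcal M_\lambda$. Put $\Pi_s=I_{\mathcal R_\lambda}\otimes|s\rangle\langle s|$ and $d_s=d_\lambda$. If $s$ runs over the one-step extensions of a path $s'$, then
$$
\sum_s\Pi_s=\Pi_{s'}\otimes I,\qquad \operatorname{Tr}_N\frac{\Pi_s}{d_s}=\frac{\Pi_{s'}}{d_{s'}} .\tag{1}
$$
Schur orthogonality gives $\Omega=\sum_\lambda\Omega_\lambda$, with
$$
\Omega_\lambda=\frac{I_{\mathcal R_\lambda}\otimes I_{\mathcal R_\lambda}}{d_\lambda}\otimes\sum_{a,a'}|a,a\rangle\langle a',a'| ,\tag{2}
$$
where $a$ and $a'$ end at $\lambda$.

Define $Z=\sum_\lambda m_\lambda/d_\lambda$ and the probability distribution $q_\lambda=m_\lambda/(d_\lambda Z)$. Call $\lambda$ *typical* if $\lambda_1-\lambda_d\le N^{2/3}$.

**Proposition 1.** One has
$$
Z\le\frac{\beta_d\,N!\,d^{N+D}}{d!\,(N+D)!},
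$$
and the ratio of the two sides tends to one. Under $q$, the diagram is typical with probability tending to one, and $\min_i(\lambda_i-\lambda_{i+1})\to\infty$ in probability. Moreover, $\max_\lambda q_\lambda=O(N^{-(d-1)/2})$.

*Proof.* Put $\ell_i=\lambda_i+d-i$, so that $\sum_i\ell_i=N+D$. The Weyl and Frobenius formulas read
$$
d_\lambda=\frac{\prod_{i<j}(\ell_i-\ell_j)}{\beta_d},\qquad m_\lambda=\frac{N!\prod_{i<j}(\ell_i-\ell_j)}{\prod_i\ell_i!}.\tag{3}
$$
Hence $m_\lambda/d_\lambda=\beta_dN!/\prod_i\ell_i!$. Throw $N+D$ balls uniformly into $d$ bins. The ratio in the statement is the probability that the occupation numbers are distinct. Conditioned on this event, the sorted occupation numbers have the law of $\ell$ under $q$. The claims follow from the central limit theorem and from Stirling's bound on the largest multinomial probability. ∎

*The lower bounds.* The proof rests on an off-diagonal quantity that has the same value for every strategy. Define
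$$
K=\sum_\lambda\frac{(\Pi_\lambda)_{\mathbf B}\otimes(\Pi_\lambda)_{\mathbf C}}{d_\lambda},\qquad v_x=\operatorname{Tr}[WK^2J_x].
$$
By (2), $K$ commutes with $J_1$ and $J_2$.

**Proposition 2.** Every indefinite tester satisfies $p\ge 1/(4d^{2N}\max_xv_x)$.

*Proof.* The operators $J_1,J_2,K$ commute with the rotations $V^{\otimes N}$ of $\mathbf C$. Averaging the tester over these rotations changes neither $e_x$ nor $v_x$. We may therefore assume that $W$ commutes with them.

The complex affine span of the Choi operators of channels is $\{X:\operatorname{Tr}_{BC}X=I_A\}$. By multilinearity, $\operatorname{Tr}[WX^{\otimes N}]=1$ for every such $X$. One example is
$$
X=\big(|U\rangle\!\rangle\langle\!\langle U|_{AB}\otimes I_C\big)\,\mathrm{SWAP}_{BC}.
$$
Averaging over $U$ gives $\operatorname{Tr}[WJ_1F]=d^{-N}$, where $F$ swaps $\mathbf B$ and $\mathbf C$.

In this identity we may average $F$ over the rotations of $\mathbf C$. By Schur's lemma, the average vanishes on sectors where $\mathbf B$ and $\mathbf C$ have different diagrams. On the other sectors, it replaces the swap of the two spaces $\mathcal R_\lambda$ by $I/d_\lambda$. The average is therefore $KS$, where $S$ swaps the two spaces $\mathcal M_\lambda$ when the diagrams agree and is zero otherwise. Thus
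$$
d^{-N}=\operatorname{Tr}[T_2J_1KS]+\operatorname{Tr}[T_1KJ_1S].
$$
Equation (2) gives $SJ_1S\le J_2$ and $SKJ_1KS=K^2J_2$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
|\operatorname{Tr}[T_2J_1KS]|^2&\le\operatorname{Tr}[T_2J_1]\,\operatorname{Tr}[T_2SKJ_1KS]\le e_1v_2,\\
|\operatorname{Tr}[T_1KJ_1S]|^2&\le\operatorname{Tr}[T_1KJ_1K]\,\operatorname{Tr}[T_1SJ_1S]\le v_1e_2 .
\end{aligned}
$$
The claim follows from $\sqrt{e_1}+\sqrt{e_2}\le2\sqrt p$. ∎

**Proposition 3.** The quantity $d^Nv_x/Z$ is at most $1$ for indefinite testers and at most $\max_\lambda q_\lambda$ for parallel testers. For testers with a last query it is at most $1/d+o(1)$, uniformly in the tester.

*Proof.* By symmetry take $x=1$. Then
$$
d^NK^2J_1=\sum_\lambda\Omega_\lambda\otimes\Pi_\lambda/d_\lambda^2 .\tag{4}
$$
For every operator $G$ on $\mathbf C$,
$$
\operatorname{Tr}[W(\Omega\otimes G)]=\operatorname{Tr}G .\tag{5}
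$$
Indeed, this is the normalisation condition when $G$ is a product state, and product states span all operators.

The operator (4) is at most $\Omega\otimes\sum_\nu\Pi_\nu/d_\nu^2$, so (5) gives the first bound. For $W=\rho\otimes I$, equations (2) and (4) give $d^Nv_1=\sum_\lambda\operatorname{Tr}[\rho\Pi_\lambda]\,m_\lambda/d_\lambda$. This proves the second.

For the third, take $G=\sum_\nu g_\nu\Pi_\nu$ with
$$
g_\nu=\max\Big\{\frac1{d\,d_\alpha d_\lambda}\;:\;\alpha\nearrow\nu,\ \alpha\nearrow\lambda\Big\}.
$$
Equation (1) and permutation invariance imply, for every $t$,
$$
\operatorname{Tr}_t\Pi_\nu=\sum_{\alpha:\,\alpha\nearrow\nu}\frac{d_\nu}{d_\alpha}\Pi_\alpha,\qquad\sum_{\nu:\,\alpha\nearrow\nu}d_\nu=d\,d_\alpha .
$$
Hence, whenever $\alpha\nearrow\lambda$, the coefficient of $\Pi_\alpha$ in $\operatorname{Tr}_tG$ is at least $1/(d_\alpha d_\lambda)$. This means that
$$
\operatorname{Tr}_tG\ge\operatorname{Tr}_t\Pi_\lambda/d_\lambda^2\qquad\text{for all }\lambda\text{ and }t .
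$$
Each summand $W^{(t)}\otimes I_{O_t}$ is positive and acts trivially on $C_t$. Equations (4) and (5) therefore give
$$
d^Nv_1\le\operatorname{Tr}G=Z\sum_\nu q_\nu\,d_\nu^2g_\nu .
$$
In (3), the factors of $d_\nu$, $d_\alpha$ and $d_\lambda$ are positive integers, and corresponding factors differ by at most two. So $d_\nu^2g_\nu$ is bounded, and it tends to $1/d$ as the smallest gap between rows of $\nu$ grows. Proposition 1 completes the proof. ∎

Propositions 1–3 yield
$$
p_N^{\rm ind}\ge\frac1{4d^NZ},\qquad p_N^{\rm last}\ge\frac{d-o(1)}{4d^NZ},\qquad p_N^{\rm par}\ge\frac1{4d^NZ\max_\lambda q_\lambda}.\tag{6}
$$

*Error of an invariant strategy.* Suppose that $W$ commutes with independent rotations of $\mathbf A$, $\mathbf B$ and $\mathbf C$. It is then block diagonal in their three diagrams. Write the block $(\lambda,\lambda,\lambda)$ as $I\otimes W_\lambda/d_\lambda$, with $W_\lambda$ acting on $\mathcal M_\lambda^{\otimes3}$. For a path $s$ ending at $\lambda$, put
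$$
|1,s\rangle=\sum_a|a,a,s\rangle,\qquad|2,s\rangle=\sum_a|a,s,a\rangle ,
$$
where $a$ also ends at $\lambda$.

**Proposition 4.** Suppose that $\langle x,s|W_\lambda|y,s'\rangle$ equals $\delta_{ss'}h(s)$ for $x=y$ and $\delta_{ss'}Q(s)$ for $x\ne y$. Then some tester with normalisation $W$ has average error
$$
p=\sum_s\frac{d_s}{2d^N}\Big(h(s)-\sqrt{h(s)^2-Q(s)^2}\Big).\tag{7}
$$

*Proof.* Every measurement $\{M_x\}$ on the states $\rho_x=\sqrt WJ_x\sqrt W$ defines a tester $T_x=\sqrt WM_x\sqrt W$. The two states share only the blocks $(\lambda,\lambda,\lambda)$. There, $\rho_x$ is the maximally mixed state of $\mathcal R_\lambda^{\otimes3}$ tensored with
$$
\frac{d_\lambda}{d^N}\sum_s\sqrt{W_\lambda}\,|x,s\rangle\langle x,s|\sqrt{W_\lambda}.
$$
Different paths $s$ give orthogonal subspaces. Each contains two vectors of squared norm $h(s)$ and overlap $Q(s)$. Helstrom's measurement in each subspace gives (7). ∎

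*The adaptive strategy.* A *rule* is a randomised procedure that builds a path $a$ while reading two paths $b$ and $c$. It chooses $a_t$ using only their first $t-1$ steps. If it produces $a$ with probability $P(a|b,c)$, define
$$
W=\sum_{a,b,c}P(a|b,c)\,\frac{\Pi_a}{d_a}\otimes\Pi_b\otimes\Pi_c .\tag{8}
$$
By (1), $W$ satisfies the sequential conditions. The rule specifies only the normalisation: the circuit realising the tester keeps the paths in superposition.

Suppose the rule treats $b$ and $c$ symmetrically. Then Proposition 4 applies with
$$
Q(s)=P(s|s,s),\qquad h(s)=\sum_{a:\,a_N=s_N}P(a|a,s).
$$
Here $h(s)$ is the probability that $a$ ends at the same diagram as $s$, when $b$ copies $a$ and $c=s$.

Let $L=\lfloor N/(2d)\rfloor$, and take $N$ large enough that every typical diagram has $\lambda_d\ge L$. Let $Z'$ be the sum of $m_\lambda/d_\lambda$ over typical diagrams, so that $Z'\sim Z$. We use the following rule.

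1. Draw a path $\tilde s$ with typical endpoint, with probability $1/(Z'd_{\tilde s})$. Independently draw $r\in\{1,\dots,d\}$ uniformly.
2. Follow $\tilde s$ for $L$ steps. Continue along $\tilde s$ to the end, unless exactly one output path has agreed with $a$ throughout these $L$ steps.
3. If exactly one has agreed, say $b$, pursue the other. At each step $t>L$, form a diagram $z_t$ by adding one to the $r$-th row length of $c_{t-1}$ and sorting the rows. Add a box to the highest row in which $a_{t-1}$ is shorter than $z_t$.

The row in step 3 exists because $z_t$ has $t$ boxes. Choosing the highest one ensures that $a_t$ is a Young diagram. Sorting preserves coordinatewise order, so $z_t\subseteq z_N$. Every pursuit therefore ends with
$$
a_N\subseteq a_L\cup z_N.\tag{9}
$$

If $a=b=c$, step 3 never starts. Hence $Q(s)=1/(Z'd_s)$ when $s_N$ is typical, and $Q(s)=0$ otherwise.

Now let $s$ end at a typical diagram $\lambda$, let $c=s$, and let $b$ copy $a$. The path $\tilde s$ agrees with $s$ for $L$ steps with probability at most $\eta:=d^{N-L}/Z'$, which tends to zero. Otherwise the rule pursues $s$.

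With probability $1/d$, the index $r$ is the row of the last box of $s$, and then $z_N=\lambda$. Also $a_L\subseteq\lambda$, because $\lambda_d\ge L$. In this event (9) forces $a_N=\lambda$. We conclude that $h(s)\ge(1-\eta)/d$.

Since $\max_sQ(s)\to0$ and $\sum_sd_sQ(s)^2=1/Z'$, equation (7) gives
$$
p_N^{\rm seq}\le\frac{d+o(1)}{4d^N}\sum_sd_sQ(s)^2=\frac{d+o(1)}{4d^NZ}.
$$
Together with (6) and Proposition 1, this proves Theorem 1. ∎

## Appendix A: A strategy with indefinite order for qubits

Here we prove the upper bound in Theorem 2. The other claims follow from Theorem 1.

### A.1 A process that matches the two diagrams exactly

The construction is a rotation-invariant analogue of the classical process of Baumeler, Feix and Wolf [13], which mixes a loop of identities with a loop of bit flips. We replace the bit flip by the spin flip. Since the spin flip is not completely positive, the main task is to prove positivity.

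**Lemma 1.** For odd $n\ge3$ there is an operator $\Xi\ge0$ on $n$ input qubits and $n$ output qubits with these properties:

1. It satisfies the normalisation condition for indefinite testers.
2. It commutes with independent rotations of the inputs and of the outputs.
3. $\operatorname{Tr}[\Xi(\Pi_\lambda\otimes Y)]=\operatorname{Tr}[\Pi_\lambda Y]$ for all $\lambda$ and $Y$.

*Proof.* Define
$$
\mathcal T(Y)=\int dU\;U^{\otimes n}\,\frac{Y+Y^T}2\,U^{\dagger\otimes n},\qquad\mathcal E(Y)=\mathbb E_\pi\big[\pi\,\mathcal T(Y)\,\pi^{-1}\big],
$$
where $\pi$ is a uniformly random $n$-cycle permuting the qubits. Define $\Xi$ by
$$
\operatorname{Tr}[\Xi(X\otimes Y)]=\operatorname{Tr}[X\mathcal E(Y)],
$$
with $X$ on the inputs and $Y$ on the outputs. Properties 2 and 3 are immediate. Since $\mathcal E(Y^T)=\mathcal E(Y)$, the operator $\Xi$ is the Choi operator of $\mathcal E$.

*Step 1: normalisation.* A Pauli string $Y$ with support $\mathsf S$ satisfies $\sigma_y^{\otimes n}Y^T\sigma_y^{\otimes n}=(-1)^{|\mathsf S|}Y$. Thus $\mathcal T(Y)=0$ when $|\mathsf S|$ is odd, and in particular when $Y$ has full support.

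If $\mathsf S$ is neither empty nor full, $\mathcal E(Y)$ is a combination of strings with supports $\pi(\mathsf S)$. None of these is contained in $\mathsf S$, because $\pi$ is an $n$-cycle. Finally, $\mathcal E(I)=I$.

It follows that $\Xi-I/2^n$ is a combination of Pauli strings, each of which has a query with a traceless input factor and an identity output factor. Such a string has zero trace against any product of Choi operators of channels. The term $I/2^n$ contributes one. This proves property 1.

*Step 2: the average over cycles.* Let $V$ be the standard representation of $S_n$, on vectors whose coordinates sum to zero. The character of an $n$-cycle is $(-1)^r$ on $\Lambda^rV$ and zero on every other irreducible representation [11]. We claim that $\Lambda^rV$ does not occur in the range of $\mathcal T$ for $r\ge2$.

The range is spanned by rotation averages of Pauli strings of even weight. These are $\mathsf O(3)$-invariant tensors. By the first fundamental theorem of invariant theory [11], they are combinations of products $\prod\vec\sigma_i\cdot\vec\sigma_j$ over disjoint pairs. Each product is fixed by three kinds of permutation: swaps within a pair, swaps of unpaired sites, and exchanges of two pairs. It suffices to show that these have no common nonzero fixed vector in $\Lambda^rV$.

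An element of an exterior power that is fixed by a reflection lies in the exterior power of the reflecting hyperplane. The first two kinds of permutation are reflections of $V$. They confine a fixed element to $\Lambda^rV'$, where $V'\subseteq V$ consists of the vectors constant on each pair and on the unpaired sites. On $V'$, exchanges of pairs are reflections, and their common fixed space has dimension at most one. The claim follows.

Consequently, on the range of $\mathcal T$, the average over $\pi$ keeps the trivial component, multiplies the standard component by $-1/(n-1)$, and removes all others.

*Step 3: positivity.* Put $Y_\lambda=\operatorname{Tr}_{\mathcal R_\lambda}[\Pi_\lambda Y\Pi_\lambda]$. Then
$$
\mathcal E(Y)=\bigoplus_\lambda \frac{I}{d_\lambda}\otimes\mathcal E_\lambda(Y_\lambda),
$$
where $\mathcal E_\lambda$ takes the symmetric part of a matrix on $\mathcal M_\lambda$ and averages it over $\pi$. We must show that each $\mathcal E_\lambda$ is completely positive.

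The diagram $\lambda$ has at most two removable boxes. By the branching rule, the operators on $\mathcal M_\lambda$ commuting with $S_{n-1}$ form a space of dimension at most two. The trivial representation occurs once among the operators on $\mathcal M_\lambda$, and $V$ has a vector fixed by $S_{n-1}$. So $V$ occurs at most once.

If $V$ does not occur among the symmetric matrices, $\mathcal E_\lambda$ is completely depolarising. Otherwise, choose an orthonormal basis $X_1,\dots,X_{n-1}$ of that copy, consisting of real symmetric matrices. Step 2 gives
$$
\mathcal E_\lambda(Y)=\frac{\operatorname{Tr}Y}{m_\lambda}I-\frac1{n-1}\sum_iX_i\operatorname{Tr}[X_iY].
$$
By Schur's lemma, $\sum_iX_i^2=(n-1)I/m_\lambda$. The Choi operator of $\mathcal E_\lambda$ is therefore
$$
\frac{I\otimes I}{m_\lambda}-\frac1{n-1}\sum_iX_i\otimes X_i=\frac1{2(n-1)}\sum_i(X_i\otimes I-I\otimes X_i)^2\ge0 .\qquad∎
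$$

### A.2 Combination with the adaptive strategy

*Step 1: the initial path.* Let $d=2$ and let $N$ be odd. Modify the choice of $\tilde s$ in the rule: draw a typical $\lambda$ with probability $m_\lambda/(d_\lambda Z')$, and let $\tilde s$ fill it column by column. The first $L$ steps then follow the *singlet path*
$$
\sigma=\big((1),(1,1),(2,1),(2,2),\dots\big).
$$
The average of $Q(s)$ over the paths ending at a typical $\lambda$ is still $1/(d_\lambda Z')$. By (9), such a path has $h(s)\ge1/2$ unless it follows $\sigma$ for $L$ steps.

*Step 2: inserting $\Xi$.* Call a path $\gamma$ of length $2t$ a *return* if it ends at $(t,t)$, differs from the singlet path of that length, and has no shorter initial segment with these two properties.

For any path $\gamma$ ending at $(t,t)$, the operator $\Pi_\gamma$ projects on one $\mathsf{SU}(2)$-invariant vector. Its continuations thus have projectors $\Pi_\gamma\otimes\Pi_{s'}$, where $s'$ is a path for the remaining qubits.

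Fix a return $\gamma$ with $2t\le L$, and truncate $\sigma$ to the same length. The terms of (8) in which $(a,b,c)$ begins with $(\sigma,\sigma,\gamma)$ sum to
$$
\Pi_\sigma\otimes\Pi_\sigma\otimes\Pi_\gamma\otimes W',
$$
where $W'$ is a sequential normalisation on the remaining $n=N-2t$ queries. Since $n$ is odd, we can replace $W'$ by $\Xi_{\mathbf{AC}}\otimes I_{\mathbf B}$. Do this for all such returns, and likewise with $\mathbf B$ and $\mathbf C$ exchanged.

The groups of replaced terms are disjoint. Positivity, normalisation and rotation invariance are preserved by Lemma 1.

Both the removed and the inserted terms for $(\sigma,\sigma,\gamma)$ annihilate every vector $|2,s\rangle$, because $\sigma\ne\gamma$. They also annihilate $|1,s\rangle$ unless $s$ begins with $\gamma$. Thus $Q(s)=\langle1,s|W_\lambda|2,s\rangle$ is unchanged, and $h(s)=\langle1,s|W_\lambda|1,s\rangle$ changes only if $s$ begins with one of these returns.

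For such a path, write $\Pi_s=\Pi_\gamma\otimes\Pi_{s'}$ and $\lambda'=\lambda-(t,t)$. Equation (2) and property 3 give
$$
h(s)=\operatorname{Tr}\big[W(\Omega_\lambda\otimes\Pi_s/d_s)\big]=\operatorname{Tr}\big[\Xi(\Pi_{\lambda'}\otimes\Pi_{s'}/d_{s'})\big]=1 .
$$

*Step 3: counting returns.* By (3),
$$
\frac{m_{\lambda-(1,1)}}{m_\lambda}=\frac{(\lambda_1+1)\lambda_2}{N(N-1)}.
$$
Among the paths ending at $\lambda$, the fraction that begin with a fixed path ending at $(t,t)$ therefore tends to $4^{-t}$, uniformly over typical $\lambda$. In particular, the fraction that follow $\sigma$ for $L$ steps tends to zero.

A return consists of $i\ge0$ singlet pairs followed by an excursion of length $2j\ge4$, during which the rows are unequal until the last step. Such excursions are counted by the Catalan number $\mathrm{Cat}_{j-1}$. The total weight of the returns is
$$
\sum_{i\ge0}4^{-i}\sum_{j\ge2}\mathrm{Cat}_{j-1}4^{-j}=\frac43\cdot\frac14=\frac13 .
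$$
Taking finitely many returns at a time shows that the average $\bar h_\lambda$ of $h(s)$ over paths ending at a typical $\lambda$ satisfies, uniformly,
$$
\bar h_\lambda\ge\frac13\cdot1+\frac23\cdot\frac12-o(1)=\frac23-o(1).
$$

*Step 4: symmetrisation.* Average $W$ over all permutations of the queries. The maps $|s\rangle\mapsto|x,s\rangle$ intertwine the actions of $S_N$. By Schur's lemma, the averaged operator satisfies the hypothesis of Proposition 4, with $h$ and $Q$ replaced by their averages over paths with the same endpoint. Since $Z\sim2^N/N$, equation (7) gives
$$
p_N^{\rm ind}\le\frac{3/2+o(1)}{4\cdot2^NZ}=\Big(\frac38+o(1)\Big)N4^{-N}.\qquad∎
$$

## Appendix B: Error probability for $k$ causal hypotheses

*Lower bounds.* A tester for $k$ outputs yields one for two outputs: supply $k-2$ maximally mixed systems, and replace every answer other than $1$ or $2$ by $1$. This preserves the class and does not increase the worst-case error. So (6) holds for every $k$.

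*Upper bound.* We use a standard estimate for the square-root measurement [14]. Given unit vectors with Gram matrix $G$, this measurement identifies vector $i$ with probability $(\sqrt G)_{ii}^2$. Since $\sqrt G\ge(3G-G^2)/2$, its error on that vector is at most
$$
2\big(1-(\sqrt G)_{ii}\big)\le\sum_{j\ne i}|G_{ij}|^2 .\tag{10}
$$

Extend the rule of the Methods section by drawing an offset $u\in\{1,\dots,k-1\}$ uniformly. If output $x$ alone has agreed with $a$ for $L$ steps, pursue output $x+u$ modulo $k$. Otherwise follow $\tilde s$. Define $W$ as in (8), with $k$ output paths.

As in Proposition 4, the states $\rho_x$ are block diagonal in the diagrams and maximally mixed on the representation spaces. On the multiplicity spaces, $\rho_x$ is a mixture of the unnormalised vectors
$$
|\phi_{x,\lambda,\mathbf b}\rangle=\sum_{a:\,a_N=\lambda}\sqrt{P(a\,|\,\mathbf b,\,b^x=a)}\;|a\rangle|\mathbf b,\,b^x=a\rangle .
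$$
Here $\mathbf b=(b^y)_{y\ne x}$ lists the idle paths, and the weight of the vector is $\prod_{y\ne x}(d_{b^y}/d^N)$.

Vectors with the same $x$ are orthogonal. For each $y\ne x$, the vector $\phi_{x,\lambda,\mathbf b}$ overlaps at most one vector of hypothesis $y$. This requires $s=b^y$ to end at $\lambda$, and the overlap is then $Q(s)$.

That second vector has the idle path $s$ in position $x$. If $Q(s)>0$, the argument following (9) shows that its squared norm is at least
$$
h_0=\frac{1-(k-1)\eta}{d(k-1)} .
$$
Apply the square-root measurement to the nonzero vectors, after normalising them. Using (10) and $\sum_sd_s=d^N$, we obtain
$$
p\le\frac{k-1}{h_0}\sum_s\frac{d_s}{d^N}Q(s)^2=\frac{d(k-1)^2+o(1)}{d^NZ}.
$$
With (6) and Proposition 1, this proves Theorem 3. ∎

## Appendix C: The optimal rate under unknown noise

We use two published results.

- **Li's bound** [15, Theorem 2 and Eq. (7)]. If $\Theta_1,\dots,\Theta_k\ge0$ each have at most $M$ distinct eigenvalues, some measurement $\{E_x\}$ satisfies
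$$
\sum_x\operatorname{Tr}[\Theta_x(I-E_x)]\le10(k-1)^2M^2\sum_{x<y}\operatorname{Tr}\big[\sqrt{\Theta_x}\sqrt{\Theta_y}\big].
$$
- **The Chernoff converse** [16]. The error in distinguishing $\tau_1^{\otimes N}$ from $\tau_2^{\otimes N}$ decays at rate at most $-\log\min_{0\le s\le1}\operatorname{Tr}[\tau_1^s\tau_2^{1-s}]$.

*Step 1: a dominating operator.* Write $H=H(\mathsf F)$. In the spirit of universal coding [17], we dominate all the states $\Sigma_{\mathcal N}^{\otimes N}$ by a single operator. Let $\widehat\Pi_\mu$ be the Schur–Weyl projectors of $(\mathbb C^{d^2})^{\otimes N}$, and set
$$
\Gamma=\sum_\mu\gamma_\mu\widehat\Pi_\mu,\qquad\gamma_\mu=\sup_{\mathcal N\in\mathsf F}\big\|\widehat\Pi_\mu\Sigma_{\mathcal N}^{\otimes N}\big\|_\infty .
$$
Then $\Sigma_{\mathcal N}^{\otimes N}\le\Gamma$ for every $\mathcal N\in\mathsf F$.

Each eigenvalue of $\Sigma_{\mathcal N}^{\otimes N}$ in sector $\mu$ has multiplicity at least $m_\mu$. Hence $m_\mu\sqrt{\gamma_\mu}\le2^{NH/2}$. The number of sectors and the dimensions of their representation spaces are polynomial in $N$, so
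$$
\operatorname{Tr}\sqrt\Gamma\le\mathrm{poly}(N)\,2^{NH/2}.
$$

*Step 2: achievability.* As in [1], choose $\lambda$ to maximise $m_\lambda/d_\lambda$. By Proposition 1, $w=\operatorname{Tr}\Pi_\lambda/d^N$ is at least $1/\mathrm{poly}(N)$. Maximally entangle the range of $\Pi_\lambda$ with a reference $\mathbf R$.

Under hypothesis $x$, for every $\mathcal N\in\mathsf F$, the output state is at most
$$
\Theta_x=w^{-1}(\Pi_\lambda\Gamma)_{\mathbf{RB}_x}\otimes(I/d^N)^{\otimes(k-1)},
$$
where $\mathbf B_x$ denotes the copies of output $x$. Here $\Pi_\lambda$ acts on $\mathbf R$. It commutes with $\Gamma$ because it lies in the span of the rotations of $\mathbf R$. Thus $\Theta_x$ has polynomially many distinct eigenvalues.

The operator $\operatorname{Tr}_{\mathbf B_x}[\Pi_\lambda\sqrt\Gamma]$ commutes with rotations and permutations, so it is a multiple of $\Pi_\lambda$. For $x\ne y$ it follows that
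$$
\operatorname{Tr}\big[\sqrt{\Theta_x}\sqrt{\Theta_y}\big]=\frac{\operatorname{Tr}\big[(\operatorname{Tr}_{\mathbf B_x}\Pi_\lambda\sqrt\Gamma)^2\big]}{w\,d^N}\le\frac{(\operatorname{Tr}\sqrt\Gamma)^2}{w^2d^{2N}} .
$$
Li's bound now gives worst-case error at most $\mathrm{poly}(N)\,2^{NH}d^{-2N}$.

*Step 3: optimality.* As in Appendix B, it suffices to take $k=2$. Suppose that $\mathcal N$ is known, is of Pauli type, and attains $H$. After undoing the known unitaries, it is a mixture of Pauli gates. The Choi states of the two processes are
$$
\tau_1=(\Sigma_{\mathcal N})_{RB}\otimes I_C/d,\qquad\tau_2=(\Sigma_{\mathcal N})_{RC}\otimes I_B/d .
$$

We use the teleportation argument of [18]. Teleporting the input through $\tau_x$ and applying the Pauli correction to both outputs reproduces process $x$. That process is therefore $\mathcal L(\,\cdot\otimes\tau_x)$ for a channel $\mathcal L$ independent of $x$.

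Apply any indefinite tester to $\mathcal L^{\otimes N}(\,\cdot\otimes\tau)$. Its outcome probabilities are positive linear functions of $\tau$. They sum to one on product states, and hence on all states. The tester thus acts as a measurement on $\tau_x^{\otimes N}$.

The function $s\mapsto\operatorname{Tr}[\tau_1^s\tau_2^{1-s}]$ is convex and symmetric about $1/2$. Since $\Sigma_{\mathcal N}$ is diagonal in a basis of maximally entangled states, the minimum is
$$
\operatorname{Tr}\big[\sqrt{\tau_1}\sqrt{\tau_2}\big]=\frac1d\operatorname{Tr}\Big[\big(\operatorname{Tr}_B\sqrt{\Sigma_{\mathcal N}}\big)^2\Big]=\frac{2^H}{d^2}.
$$
By the Chernoff converse, the rate is at most $2\log d-H$.

*Step 4: noise of strength $\epsilon$.* If $\langle\!\langle U|\Sigma_{\mathcal N}|U\rangle\!\rangle/d\ge1-\epsilon$, the largest eigenvalue $f$ of $\Sigma_{\mathcal N}$ is at least $1-\epsilon$. By concavity,
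$$
\operatorname{Tr}\sqrt{\Sigma_{\mathcal N}}\le\sqrt f+\sqrt{(d^2-1)(1-f)}.
$$
The right-hand side decreases for $f\ge d^{-2}$. Its value at $f=1-\epsilon$ is attained by a depolarising channel, which is of Pauli type. This gives the formula for $R(\epsilon)$ and completes the proof of Theorem 4. ∎

## References

1. G. Chiribella and D. Ebler, Quantum speedup in the identification of cause-effect relations, *Nat. Commun.* **10**, 1472 (2019); arXiv:1806.06459.
2. G. Chiribella and Swati, Fast tests for probing the causal structure of quantum processes, arXiv:2004.08308.
3. A. Kundu, T. Acharya and A. Sarkar, A scalable quantum gate-based implementation for causal hypothesis testing, arXiv:2209.02016.
4. J. Bavaresco, M. Murao and M. T. Quintino, Strict hierarchy between parallel, sequential, and indefinite-causal-order strategies for channel discrimination, arXiv:2011.08300.
5. J. Bavaresco, M. Murao and M. T. Quintino, Unitary channel discrimination beyond group structures, arXiv:2105.13369.
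6. Y. Hashimoto, A. Soeda and M. Murao, Comparison of unknown unitary channels with multiple queries, arXiv:2208.12519.
7. G. Chiribella, G. M. D'Ariano and P. Perinotti, Theoretical framework for quantum networks, *Phys. Rev. A* **80**, 022339 (2009).
8. O. Oreshkov, F. Costa and Č. Brukner, Quantum correlations with no causal order, *Nat. Commun.* **3**, 1092 (2012).
9. G. Gutoski, Properties of local quantum operations with shared entanglement, *Quantum Inf. Comput.* **9**, 739 (2009).
10. J. Wechs, H. Dourdent, A. A. Abbott and C. Branciard, Quantum circuits with classical versus quantum control of causal order, arXiv:2101.08796.
11. W. Fulton and J. Harris, *Representation Theory: A First Course* (Springer, 1991).
12. D. Grinko, S. Yoshida, M. Murao and M. Ozols, Sequential quantum processes with group symmetries, arXiv:2510.07100.
13. Ä. Baumeler, A. Feix and S. Wolf, Maximal incompatibility of locally classical behavior and global causal order in multiparty scenarios, *Phys. Rev. A* **90**, 042106 (2014).
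14. P. Hausladen, R. Jozsa, B. Schumacher, M. Westmoreland and W. K. Wootters, Classical information capacity of a quantum channel, *Phys. Rev. A* **54**, 1869 (1996).
15. K. Li, Discriminating quantum states: the multiple Chernoff distance, *Ann. Statist.* **44**, 1661 (2016); arXiv:1508.06624.
16. M. Nussbaum and A. Szkoła, The Chernoff lower bound for symmetric quantum hypothesis testing, *Ann. Statist.* **37**, 1040 (2009).
17. M. Hayashi, Universal coding for classical-quantum channel, *Commun. Math. Phys.* **289**, 1087 (2009).
18. S. Pirandola and C. Lupo, Ultimate precision of adaptive noise estimation, *Phys. Rev. Lett.* **118**, 100502 (2017).
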